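# Estimating Errors without Labels under Arbitrary Noise Models: A Sharp Information Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error rate of a predictor can sometimes be estimated from unlabeled data and the marginal distribution of the label. Existing guarantees rely on special noise models, such as symmetric, conditionally independent or memoryless errors. We show that for almost every marginal no special form is needed. If the noise model has $d$ parameters and predictions carry more than $\log d$ nats about their labels, then the distribution of the predictions determines their joint distribution with the labels, up to an error exponentially small in the surplus. Well conditioned models are identified exactly. The threshold is sharp up to an additive constant, and for every loss we determine the worst-case ambiguity of the risk up to a universal factor. For randomly perturbed marginals we prove a finite sample bound for maximum likelihood with a nearly optimal sampling term. It gives polynomial sample complexity in sequence prediction.

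**Keywords:** unsupervised risk estimation, identifiability, maximum likelihood, structured prediction

## 1. Introduction

A predictor $f$ that maps inputs $x$ to labels $y$ is judged by its risk
$$R(f)=\mathsf E\,L(y,f(x)).$$
In classification the loss $L$ indicates a mistake, in regression it is the squared error, and in speech or handwriting recognition it is the fraction of wrong symbols. These risks are normally estimated on labeled data.

Donmez, Lebanon and Balasubramanian (2010) observed that labels can be unnecessary when the marginal $p(y)$ is known. They posit a parametric noise model for the predictions given the label, fit it to the predictions alone, and read the risk off the fit. The method depends on identifiability. They proved it for symmetric and for linear Gaussian noise, and showed that it fails for a single binary classifier with a general confusion matrix. Other models, including their model of correlated predictors, were left to be examined one at a time. They closed by suggesting noisy channels and structured prediction as applications.

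We ask when a known marginal suffices in general. The answer compares the number $d$ of parameters with the information
$$\iota=\log\frac{P(\text{prediction}\mid\text{label})}{P(\text{prediction})},$$
whose mean is the mutual information. Take any noise model that is Lipschitz in its parameters. We prove that for almost every $p(y)$, any two parameter values $\theta,\eta$ that give the same distribution of predictions satisfy
$$\mathrm{TV}(P_\theta,P_\eta)\le P_\theta\big(\iota\le\log(4d)+2t\big)+2e^{-t}\qquad\text{for all }t>0.\tag{1}$$
Here $P_\theta$ is the joint distribution of label and prediction, and TV is total variation distance. The same bound therefore applies to the risk under every loss with values in $[0,1]$.

No symmetry or independence is assumed. There may be one predictor or several dependent ones, and their errors may depend on the entire label. The true parameter may depend on $p$, as it does when the predictors were trained on the same population. The cost of the model is only logarithmic: a billion parameters are offset by a few dozen bits per prediction.

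Section 2 sets up the framework and its special cases, and Section 3 extends it to marginals with few free parameters. Section 4 proves (1), its exact versions, and its optimality. Section 5 treats asymptotic variance and sample complexity. Section 6 gives an explicit estimator for the case where no noise model is known. Earlier work is discussed in Section 7.

## 2. Risk Estimation Framework for a General Noise Model

Let $\mathcal Y$ be a set of $l$ labels with known marginal $p$, written as a row vector. The outputs of $k\ge1$ predictors are collected in $u=(f_1(x),\dots,f_k(x))\in\mathcal U$. Both sets are finite but may be arbitrarily large.

A *$d$-parameter noise model* is a family of stochastic matrices
$$K_\theta(y,u)=p_\theta(u\mid y),\qquad\theta\in\Theta\subset\mathbb R^d,$$
with $\Theta$ compact and $\theta\mapsto K_\theta$ Lipschitz. Confusion matrices, loglinear models, finite-state transducers and neural networks are examples. Put
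$$P_\theta(y,u)=p(y)K_\theta(y,u),\qquad q_\theta=pK_\theta,\qquad R(\theta)=\sum_{y,u}P_\theta(y,u)L(y,u).$$
A loss that depends only on the $j$-th component of $u$ gives $R(f_j)$. Given independent outputs $u^{(1)},\dots,u^{(n)}\sim q_\theta$, the estimators of Donmez et al. are
$$\hat\theta_n\in\arg\max_{\eta\in\Theta}\sum_{i=1}^n\log q_\eta(u^{(i)}),\qquad\hat R=R(\hat\theta_n).\tag{2}$$

"Almost every $p$" refers to Lebesgue measure on the simplex, with the model fixed first. We write $x_+=\max(x,0)$ and $x_-=(-x)_+$. The letter $C$ denotes absolute constants.

### 2.1 Two Measures of Ambiguity

Let $\iota(y,u)=\log(K_\theta(y,u)/q_\theta(u))$. Our first measure is
$$\Phi_\theta(s)=\max\Big\{\sum_{y,u}p(y)\min\big(K_\theta(y,u),w(u)\big):\ w\ge0,\ \sum_uw(u)\le s\Big\}.\tag{3}$$
It is a smoothed version of the probability that a prediction carries at most $\log s$ nats. For a set of pairs $\mathcal N\subset\mathcal Y\times\mathcal U$, write $\mathcal N_u=\{y:(y,u)\in\mathcal N\}$ for the list of labels attached to $u$.

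**Lemma 1** *For all $s,t>0$ and every $\mathcal N$,*

*(a) $P_\theta(\iota\le\log s)\le\Phi_\theta(s)\le P_\theta(\iota\le\log s+2t)+2e^{-t}$;*

*(b) $\Phi_\theta(s)\le P_\theta(\mathcal N^c)+s\max_up(\mathcal N_u)$.*

**Proof** For the lower bound in (a), take $w=sq_\theta$. For the upper bound, fix a feasible $w$. The outputs with $w(u)>e^tsq_\theta(u)$ have $q_\theta$-mass at most $e^{-t}$, so they contribute at most $e^{-t}$ to (3). The pairs with $\iota\le\log s+2t$ contribute at most their probability. Every remaining pair has $w(u)\le e^{-t}K_\theta(y,u)$, so these contribute at most $e^{-t}$. For (b), bound the minimum by $K_\theta$ outside $\mathcal N$ and by $w$ inside. ■

The second measure depends on the loss but not on the predictor. With $\operatorname{osc}=\max-\min$, let
$$S_d(p)=\inf_{a:\mathcal U\to\mathbb R}\ \max_{V\subset\mathcal U,\ 1\le|V|\le d}\ \mathsf E_{y\sim p}\operatorname*{osc}_{u\in V}\big(L(y,u)-a(u)\big).\tag{4}$$
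It measures how far knowledge of the label can move the loss when only $d$ distinct outputs may be used.

### 2.2 Classification

For the 0-1 loss, take $a=0$. The oscillation vanishes unless $y$ is one of the at most $d$ labels predicted in $V$. Hence $S_d(p)$ is at most the total mass of the $d$ most likely labels.

### 2.3 Structured Prediction

Let $\mathcal Y=\Sigma^m$, and let $\hat y\in\Sigma^m$ be the output of one of the predictors. We call this predictor a *weak learner* if there are $\alpha>\beta$ such that, at every position $t$,
$$p(y_t\mid y_1,\dots,y_{t-1})\le\beta,\qquad P_\theta(\hat y_t=y_t\mid\text{which earlier symbols are correct})\ge\alpha.\tag{5}$$
Let $\mathcal N$ contain the pairs in which $y$ and $\hat y$ agree in at least a fraction $(\alpha+\beta)/2$ of the positions. Under $P_\theta$, the number of agreements stochastically dominates $\mathrm{Bin}(m,\alpha)$. For fixed $u$ and $y\sim p$, it is dominated by $\mathrm{Bin}(m,\beta)$. With $\gamma=(\alpha-\beta)^2/2$, Hoeffding's inequality and Lemma 1(b) give
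$$P_\theta(\mathcal N^c)\le e^{-\gamma m},\qquad p(\mathcal N_u)\le e^{-\gamma m},\qquad\Phi_\theta(s)\le(1+s)e^{-\gamma m}.\tag{6}$$
The same argument applies to any block of consecutive positions. Nothing is required of the other predictors.

### 2.4 Regression and Other Concentrated Losses

Suppose that $y$ has $m$ coordinates and that changing one of them changes $L(y,u)$ by at most $1/m$. This covers normalized Hamming and edit distances, and the mean squared error of $[0,1]$-valued vectors recorded at any finite precision.

If the coordinates are independent under $p_0$, the bounded differences inequality makes each $L(\cdot,u)$ sub-Gaussian with variance proxy $1/(4m)$. Taking $a(u)$ to be its mean gives $S_d(p_0)\le\sqrt{2\log d/m}$. Also, $S_d(p)\le\rho S_d(p_0)$ whenever $p\le\rho p_0$. Thus $S_d$ is small on an open set of marginals even when $d=e^{o(m)}$.

## 3. Extensions: Marginals with Few Free Parameters

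For long sequences the simplex has exponentially large dimension, but much less freedom in $p$ suffices. Fix any positive distribution $p_0$ and finitely many statistics $z_j=z_j(y)$, such as the blocks of a sequence. Consider
$$p(y)\propto p_0(y)\prod_j\omega_j(z_j(y)),\tag{7}$$
where each $\omega_j$ is a table of positive numbers.

**Lemma 2** *Fix $j$ and all tables except $\omega_j$. Then $K^j_\theta(z,u)=P_\theta(u\mid z_j=z)$ is a $d$-parameter noise model that does not depend on $\omega_j$. Its output distribution is $q_\theta$, and it inherits every inequality of the form $K_\eta\le cK_\theta$. The marginal of $z_j$ is proportional to $p_0'(z)\omega_j(z)$, where $p_0'>0$ does not depend on $\omega_j$.*

**Proof** The factor $\omega_j$ cancels from $p(y\mid z_j)$. Each row of $K^j_\theta$ is therefore a fixed average of rows of $K_\theta$. Summing (7) over $\{y:z_j(y)=z\}$ gives the last claim. ■

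We may thus treat $z_j$ as the label without changing $\hat\theta_n$. By Fubini's theorem, Propositions 3 and 9 below hold for every pair $(z_j,u)$, for almost every choice of the tables. (The exceptional set in their proofs is $\sigma$-compact, hence measurable.) This controls every loss that is an average over blocks.

## 4. Consistency of $\hat\theta_n$ and $\hat R$

We begin with the joint distribution of label and prediction. We then consider a given loss, where no condition on the predictor is needed.

### 4.1 Consistency for the Joint Distribution

**Proposition 3** *Fix a $d$-parameter noise model. For almost every $p$, and simultaneously for all $\theta,\eta\in\Theta$,*
$$q_\theta=q_\eta\quad\Longrightarrow\quad\mathrm{TV}(P_\theta,P_\eta)\le\Phi_\theta(4d).$$
*If in addition $K_\eta\ge(1-\lambda)K_\theta$ entrywise for some $\lambda>0$, the bound may be replaced by $\lambda\Phi_\theta(4d)$.*

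Together with Lemma 1(a), this is (1). For a weak learner, the bound is $(4d+1)e^{-\gamma m}$. We draw three consequences before giving the proof. In the first two, $p$ is any marginal outside the exceptional set and $\theta$ is the true parameter.

**Corollary 4** *With probability 1, $\limsup_n\mathrm{TV}(P_{\hat\theta_n},P_\theta)\le\Phi_\theta(4d)$. The same bound holds for $\limsup_n|\hat R-R(\theta)|$ under every loss with values in $[0,1]$.*

**Proof** Let $\hat q_n$ be the empirical distribution of the outputs. By (2),
$$\mathrm{KL}(\hat q_n\|q_{\hat\theta_n})\le\mathrm{KL}(\hat q_n\|q_\theta)\to0$$
almost surely. Pinsker's inequality gives $q_{\hat\theta_n}\to q_\theta$. Every limit point $\eta$ of $\hat\theta_n$ therefore has $q_\eta=q_\theta$. Proposition 3 and compactness finish the proof. ■

The next result says that a model which is well conditioned with labels is exactly identified without them.

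**Corollary 5** *Suppose that, for some $b,c>0$ and all $\eta\in\Theta$,*
$$K_\eta\ge(1-b\|\eta-\theta\|)K_\theta,\qquad\mathrm{TV}(P_\theta,P_\eta)\ge c\|\eta-\theta\|.\tag{8}$$
*If $\Phi_\theta(4d)<c/b$, then $q_\eta=q_\theta$ implies $\eta=\theta$, and $\hat\theta_n\to\theta$ with probability 1.*

**Proof** If $q_\eta=q_\theta$ and $\eta\ne\theta$, Proposition 3 with $\lambda=b\|\eta-\theta\|$ gives $c\le b\Phi_\theta(4d)$, a contradiction. Convergence follows as in Corollary 4. ■

For a weak learner, the condition holds once $m>\gamma^{-1}\log((4d+1)b/c)$.

As an example, let each output symbol be drawn from a table $\theta$ with $d$ entries, all at least $\tau>0$. The table is indexed by a context made of a fixed number of neighboring label symbols and earlier output symbols. Bernoulli's inequality gives $b=m/\tau$. Suppose that each context has $P_\theta$-probability at least $c_0$ at some position. Comparing the probabilities of a context with and without its next output gives $c_0\|\theta-\eta\|_\infty\le2\,\mathrm{TV}(P_\theta,P_\eta)$, so we may take $c=c_0/(2\sqrt d)$. General confusion matrices with memory are thus identified from sequences of length $O(\log(d/(\tau c_0)))$, for fixed $\gamma$.

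For unbounded sequences, condition (8) can be dropped. Consider a $d$-parameter model for each length $m$, all sharing $\Theta$. Call them *causal* if, for $m'<m$, the law of $u_{1:m'}$ given $y_{1:m}$ is the one assigned to $y_{1:m'}$ by the model of length $m'$.

**Corollary 6** *Fix a causal model, and draw the next-symbol distributions $p(\cdot\mid y_{1:t})$ independently from any densities. Almost surely, the following holds for all $\theta,\eta$. If $\iota(y_{1:m},u_{1:m})\to\infty$ in $P_\theta$-probability, and $\theta,\eta$ give the same output process, then they give the same joint process.*

**Proof** The map from next-symbol distributions to the law of $y_{1:m}$ is a diffeomorphism onto the open simplex. Almost surely, these laws avoid the exceptional sets for all $m$. By causality, the distance between the two joint laws at length $m$ is nondecreasing in $m$. By (1) it tends to zero, so it is always zero. ■

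The proof of Proposition 3 has two steps. Indistinguishable noise matrices must differ by a matrix of low rank, and such a matrix cannot affect informative predictions much.

**Lemma 7** *Let $\Delta_\zeta$, $\zeta\in T\subset\mathbb R^r$, be a locally Lipschitz family of $\mathcal Y\times\mathcal U$ matrices. For almost every $p$, every $\zeta$ with $p\Delta_\zeta=0$ has $\operatorname{rank}\Delta_\zeta\le r$.*

**Proof** First let $p$ range over $\mathbb R^l$. Suppose that $p\Delta_\zeta=0$ and the rank exceeds $r$. Some submatrix $\Delta_\zeta[A,B]$ with $|A|=|B|=r+1$ is then invertible, and
$$p_A=-p_{A^c}\,\Delta_\zeta[A^c,B]\,\Delta_\zeta[A,B]^{-1}.$$
This expresses $p$ as a locally Lipschitz function of $(\zeta,p_{A^c})$, which has $r+(l-r-1)=l-1$ coordinates. The image of such a function is null in $\mathbb R^l$, and there are finitely many choices of $A,B$. The exceptional set is invariant under positive scaling, so its intersection with the simplex is null there. ■

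**Lemma 8** *Let $\Delta$ have zero row sums and rank at most $r$, and let $\Delta\le\lambda K_\theta$ with $\lambda>0$. Then*
$$\sum_u\max_y|\Delta(y,u)|\le2r\lambda,\qquad\sum_{y,u}p(y)\Delta(y,u)_+\le\lambda\Phi_\theta(2r).$$

**Proof** Assume $\Delta\neq0$. Each row has $\ell_1$ norm $2\sum_u\Delta(y,u)_+\le2\lambda$. Fix coordinates on the row space. Among the rows, choose a basis whose determinant is largest in absolute value, indexed by $y_1,\dots,y_{r'}$ with $r'\le r$. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence
$$\max_y|\Delta(y,u)|\le\sum_{i=1}^{r'}|\Delta(y_i,u)|.$$
Summing over $u$ gives the first bound. The function $w(u)=\lambda^{-1}\max_y|\Delta(y,u)|$ is therefore feasible in (3) with $s=2r$. Since $\Delta_+\le\lambda\min(K_\theta,w)$, the second bound follows. ■

**Proof (of Proposition 3)** Apply Lemma 7 to $\Delta=K_\theta-K_\eta$, with $\zeta=(\theta,\eta)$. For almost every $p$, the equality $q_\theta=q_\eta$ forces $\operatorname{rank}\Delta\le2d$. The rows of $\Delta$ sum to zero. The inequality $\Delta\le\lambda K_\theta$ always holds with $\lambda=1$, and it holds with the stated $\lambda$ under the additional assumption. Since $\mathrm{TV}(P_\theta,P_\eta)=\sum_{y,u}p(y)\Delta(y,u)_+$, Lemma 8 gives both claims. ■

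### 4.2 Consistency for a Given Loss, and Optimality

The quantity (4) is the worst-case ambiguity of the risk, up to a universal factor.

**Proposition 9** *Let $d\ge2$ and let $L$ be any loss.*

*(a) For every $d$-parameter model and almost every $p$, the equality $q_\theta=q_\eta$ implies $|R(\theta)-R(\eta)|\le9S_d(p)$. Consequently, $\limsup_n|\hat R-R(\theta)|\le9S_d(p)$ with probability 1.*

*(b) For every $p$ there is a $d$-parameter model with the following property. Under every marginal $p'$, two parameter values give the same output distribution. The gap between their risks is continuous in $p'$ and is at least $S_d(p)/2$ at $p'=p$.*

**Proof** (a) Let $\Delta=K_\theta-K_\eta$. By Lemmas 7 and 8, there is a function $w$ with $|\Delta(y,u)|\le w(u)$ and $\sum_uw(u)\le4d$. Enlarge $w$ so that its sum equals $4d$. Fix a function $a$ and an output $u_0$, and put
$$g(y,u)=L(y,u)-a(u)-L(y,u_0)+a(u_0).$$
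Since $p\Delta=0$ and the rows of $\Delta$ sum to zero,
$$R(\theta)-R(\eta)=\sum_{y,u}p(y)\Delta g\le\sum_{y,u}p(y)\big(\Delta_+g_++\Delta_-g_-\big).$$

Let the random set $V$ consist of $u_0$ and $d-1$ independent draws from $w/(4d)$. For every $A\subset\mathcal U$,
$$\mathsf P(V\cap A\ne\emptyset)\ge1-e^{-w(A)/8}\ge\tfrac19\min(1,w(A))\ge\tfrac19\sum_{u\in A}\Delta(y,u)_\pm.$$
Apply this to $A=\{u:\pm g(y,u)>t\}$ and integrate over $t>0$. Because $g(y,u_0)=0$, we obtain
$$\sum_u\Delta_+g_+\le9\,\mathsf E_V\max_{u\in V}g,\qquad\sum_u\Delta_-g_-\le-9\,\mathsf E_V\min_{u\in V}g.$$
Adding and averaging over $y$ gives $R(\theta)-R(\eta)\le9\,\mathsf E_V\mathsf E_y\operatorname{osc}_V(L-a)$. Bound the average over $V$ by the maximum, take the infimum over $a$, and exchange $\theta$ and $\eta$. The claim about $\hat R$ follows as in Corollary 4.

(b) Take $a(u)=\mathsf E_pL(y,u)$, and let $V$ attain the maximum in (4) for this $a$. Then
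$$\mathsf E\max_V(L-a)-\mathsf E\min_V(L-a)\ge S_d(p).$$
One of the two terms has absolute value at least $S_d(p)/2$. Let $\phi(y)\in V$ be the corresponding maximizer or minimizer. Consider
$$K_{t,\nu}(y,u)=t\,I(u=\phi(y))+(1-t)\nu(u),\tag{9}$$
where $I$ is the indicator function, $t\in[0,1]$, and $\nu$ is a distribution on $V$. This model has at most $d$ parameters.

Under any $p'$, let $\nu$ be the law of $\phi(y)$. The output distribution is then $\nu$ for every $t$. The difference between the risks at $t=1$ and $t=0$ is a polynomial in $p'$. At $p'=p$ it equals $\mathsf E[L(y,\phi(y))-a(\phi(y))]$, as required. ■

Model (9) also shows that the threshold in (1) is sharp. Let $\phi$ divide the labels into $d$ cells of equal mass. At $t=1$, every prediction carries exactly $\log d$ nats. Yet this predictor is indistinguishable from the independent guess $t=0$, and the two joint laws are at distance $1-1/d$. These values vary continuously with $p$, so removing a null set does not help. On the other hand, (1) gives distance at most $\varepsilon$ whenever $\iota>\log d+\log(16/\varepsilon^2)$ almost surely.

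## 5. Asymptotic Variance and Sample Complexity of $\hat\theta_n$ and $\hat R$

### 5.1 Asymptotic Variance

The condition that gives exact identification also gives the parametric rate.

**Proposition 10** *Suppose that $K_\theta$ is positive and twice continuously differentiable on the interior of $\Theta$. For almost every $p$, at every interior $\theta$ satisfying the hypotheses of Corollary 5, the Fisher information $J(\theta)=\sum_u\nabla q_\theta(u)\nabla q_\theta(u)^\top/q_\theta(u)$ is nonsingular, and*
$$\sqrt n(\hat\theta_n-\theta)\rightsquigarrow N(0,J^{-1}),\qquad\sqrt n(\hat R-R(\theta))\rightsquigarrow N(0,\nabla R^\top J^{-1}\nabla R).$$

**Proof** Apply Lemma 7 to the directional derivatives $\Delta=\partial_vK_\theta$, indexed by $(\theta,v)\in\mathbb R^{2d}$. If $v^\top Jv=0$ for a unit vector $v$, then $p\Delta=0$, so $\operatorname{rank}\Delta\le2d$.

Put $\eta=\theta-\varepsilon v$ in (8) and let $\varepsilon\downarrow0$. This gives $\Delta\le bK_\theta$ and $\sum_{y,u}p(y)\Delta(y,u)_+\ge c$. Lemma 8 then yields $c\le b\Phi_\theta(4d)$, a contradiction.

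A consistent maximum likelihood estimator in a smooth positive family on a finite set is asymptotically normal when $J$ is nonsingular (van der Vaart, 1998, Theorem 5.39). The delta method gives the second limit. ■

### 5.2 Sample Complexity

A finite sample bound requires a quantitative form of "almost every". Fix any distribution $p_0$ and $0<\sigma\le1/2$, and let
$$p(y)=p_0(y)(1+\sigma\xi_y)/Z,\tag{10}$$
where the $\xi_y$ are independent uniform signs and $Z$ normalizes. Note that $1/2\le Z\le3/2$ and $p_0/3\le p\le3p_0$. We assume that $\Theta$ lies in the unit ball and that, for some $b\ge1$,
$$K_\eta\le e^{b\|\eta-\theta\|}K_\theta\qquad\text{for all }\theta,\eta.\tag{11}$$

Fix $\mu\in(0,1]$ and $\Lambda\ge1$. Let $M_\theta$ be the least value of $P_\theta(\mathcal N^c)$ over all $\mathcal N$ with $p(\mathcal N_u)\le\mu$ and $|\mathcal N_u|\le\Lambda$ for every $u$. The pairs with $\iota\ge\log(1/\mu)$ and $P_\theta(y\mid u)\ge1/\Lambda$ form such a set, so
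$$M_\theta\le P_\theta\big(\iota<\log(1/\mu)\big)+P_\theta\big(P_\theta(y\mid u)<1/\Lambda\big).$$

**Proposition 11** *Assume (10) and (11), and let the true parameter $\theta$ be any function of $\xi$. For $\delta\in(0,1)$, put $j_*=\lceil\log_2\Lambda\rceil$ and $D=d\log(1+2bn)+\log(8(j_*+1)/\delta)$. With probability at least $1-\delta$ over $\xi$ and the sample,*
$$\mathrm{TV}(P_{\hat\theta_n},P_\theta)\le M_\theta+C(j_*+1)\sqrt{\mu D}+C\sqrt{\frac{\Lambda D}{\sigma^2n}}.\tag{12}$$

Up to logarithmic factors, the first two terms again ask that $e^\iota$ exceed $d$. The last term is the supervised rate $\sqrt{D/n}$ with $n$ replaced by $\sigma^2n/\Lambda$. One label is thus worth about $\Lambda/\sigma^2$ unlabeled examples, where $\Lambda$ counts the labels that remain plausible after a prediction is seen. For long sequences, working with blocks keeps $\Lambda$ polynomial.

**Corollary 12** *Fix $\Sigma$ and $\alpha>\beta$, and assume (11). For $\varepsilon,\delta\in(0,1)$, put $A=(d/\varepsilon)\log(2bm/(\sigma\delta))$. There are $m'=O(\log A)$ and $n=A^{O(1)}/\sigma^2$ such that the following holds whenever $m\ge m'$.*

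*Cut the positions into blocks of length between $m'$ and $2m'$. Define $p$ by (7), with $\omega_j(z)=1+\sigma\xi_{j,z}$ for independent uniform signs. Then the probability that (5) holds and $\hat R$ misses the normalized Hamming risk of $\hat y$ by more than $\varepsilon$ is at most $\delta$.*

**Proof** Enlarge $A$, if necessary, to exceed a constant depending on $\Sigma$ and $\gamma$. Take
$$m'=\lceil6\gamma^{-1}\log A\rceil,\qquad\mu=e^{-\gamma m'},\qquad\Lambda=|\Sigma|^{2m'},\qquad n=\lceil\Lambda A^6/\sigma^2\rceil.$$
For each block, condition on the other tables. By Lemma 2, Proposition 11 applies to that block, and we use it with failure probability $\delta/m$. When (5) holds, (6) gives $M_\theta\le A^{-6}$. Also $j_*=O(\log A)$ and $D=O(A\log A)$. Thus (12) is $O(A^{-5/2}\log^{3/2}A)\le1/A\le\varepsilon$. The Hamming risk is a weighted average of the block risks, so a union bound finishes the proof. ■

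**Proof (of Proposition 11)** Let $\Theta'\subset\Theta$ be a $1/(bn)$-net with at most $(1+2bn)^d$ points. By (11), moving a parameter to its nearest net point changes each row of $K$ by at most $2/n$ in $\ell_1$.

*Step 1: the perturbation exposes differences between noise matrices.* For $0\le j\le j_*$ and $\Delta=K_\theta-K_\eta$, define
$$H_j=\{y:p_0(y)\le3\mu2^{-j}\},\qquad N_j(\Delta)=\sum_u\Big(\sum_{y\in H_j}p_0(y)^2\Delta(y,u)^2\Big)^{1/2},$$
$$F_\Delta(\xi)=\Big\|\sum_yp_0(y)(1+\sigma\xi_y)\Delta(y,\cdot)\Big\|_1=Z\|q_\theta-q_\eta\|_1.$$

Fix $j$ and a pair of net points, and condition on the signs outside $H_j$. A weighted sum $X$ of independent uniform signs satisfies $\mathsf E|x+X|\ge\mathsf E|X|\ge\frac12(\mathsf EX^2)^{1/2}$ for every real $x$, by symmetry and Khintchine's inequality. Applying this to each column gives $\mathsf EF_\Delta\ge\sigma N_j(\Delta)/2$.

The function $F_\Delta$ is convex in the remaining signs. Since the rows of $\Delta$ have $\ell_1$ norm at most 2, its Euclidean Lipschitz constant is at most
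$$2\sigma\Big(\sum_{y\in H_j}p_0(y)^2\Big)^{1/2}\le2\sigma\sqrt{3\mu2^{-j}}.$$
Talagrand's inequality states that a convex 1-Lipschitz function of independent signs deviates from its mean by more than $t$ with probability at most $2e^{-t^2/C}$ (Vershynin, 2018, Theorem 5.2.16). A union bound over $j$ and the net pairs shows that, with probability at least $1-\delta/2$, all of them satisfy
$$F_\Delta\ge\sigma N_j(\Delta)/2-C\sigma\sqrt{\mu2^{-j}D}.$$
Passing from an arbitrary pair to a nearest net pair changes $F_\Delta$ by at most $6/n$ and $N_j(\Delta)$ by at most $4/n$. On the same event, for all $\theta,\eta,j$, we therefore have
$$N_j(\Delta)\le\frac3\sigma\|q_\theta-q_\eta\|_1+C\sqrt{\mu2^{-j}D}+\frac{14}{\sigma n}.\tag{13}$$

*Step 2: from (13) to the joint law.* Let $\mathcal N$ attain $M_\theta$, and divide each list $\mathcal N_u$ into levels. Level $j<j_*$ contains the labels with $\mu2^{-j-1}<p(y)\le\mu2^{-j}$, and level $j_*$ contains the rest. Level $j$ lies in $H_j$. It has at most $2^{j+1}$ labels, by the mass constraint if $j<j_*$ and by the size constraint if $j=j_*$.

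Use $\Delta_+\le K_\theta$ outside $\mathcal N$. On each level, use $p\le3p_0$ and the Cauchy–Schwarz inequality. This gives
$$\mathrm{TV}(P_\theta,P_\eta)\le M_\theta+3\sum_{j=0}^{j_*}2^{(j+1)/2}N_j(\Delta).$$
Since $\sum_j2^{(j+1)/2}\le C\sqrt\Lambda$, inequality (13) yields
$$\mathrm{TV}(P_\theta,P_\eta)\le M_\theta+C(j_*+1)\sqrt{\mu D}+\frac{C\sqrt\Lambda}\sigma\Big(\|q_\theta-q_\eta\|_1+\frac1n\Big).\tag{14}$$

*Step 3: estimating the output distribution.* Condition on $\xi$, and let $h^2(\eta)=1-\sum_u\sqrt{q_\theta(u)q_\eta(u)}$. Markov's inequality for the square root of the likelihood ratio gives
$$\mathsf P\Big(\prod_i\frac{q_\eta(u^{(i)})}{q_\theta(u^{(i)})}\ge e^{-1}\Big)\le e^{1/2-nh^2(\eta)}.$$
Hence, with probability at least $1-\delta/2$, every net point whose likelihood ratio is at least $e^{-1}$ has $h^2\le D/n$. By (2) and (11), the net point nearest to $\hat\theta_n$ has such a ratio. Since $\|q_\theta-q_\eta\|_1\le\sqrt8\,h(\eta)$, it follows that
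$$\|q_\theta-q_{\hat\theta_n}\|_1\le\sqrt{8D/n}+2/n.$$
Substituting in (14) proves (12). ■

The sampling term in (12) cannot be improved by more than a logarithmic factor, however informative the predictor is.

**Proposition 13** *For all $d,n,\mu,\sigma$ and even $\Lambda$, there are a distribution $p_0$ and a model satisfying (11) with $b=2\sqrt d$ for which $M_\theta=0$ always, and every estimator $\hat P$ based on $\xi$ and the sample satisfies*
$$\max_\theta\mathsf E\,\mathrm{TV}(\hat P,P_\theta)\ge\frac1{192}\min\Big(1,\sqrt{\frac{\Lambda d}{\sigma^2n}}\Big).$$

**Proof** Let $p_0$ be uniform on $l=dN\Lambda$ labels, where $N\ge3/\mu$ is an integer. Arrange them in cells $(j,a)$ of size $\Lambda$, with $j\le d$ and $a\le N$. Give half the labels in each cell the sign $s_y=1$ and the other half $s_y=-1$. The output reveals the cell and a sign $s$, drawn with probability $(1+\theta_jss_y)/2$, where $\theta\in[-\frac12,\frac12]^d$. Dividing the parameter by $\sqrt d$ puts it in the unit ball and gives (11). Using cells as lists shows that $M_\theta=0$.

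Let $p_{ja}$ be the mass of a cell, and let $v_{ja}=\sum_ys_yp(y)$, summed over that cell. Then
$$q_\theta(j,a,s)=\tfrac12(p_{ja}+s\theta_jv_{ja})\ge p_{ja}/4.$$
We have $v_{ja}=\sigma\sum_ys_y\xi_y/(lZ)$ and $p_{ja}\ge\Lambda/(2lZ)$. Hence $\mathsf E[v_{ja}^2/p_{ja}]\le4\sigma^2/l$.

We now use Assouad's method. Draw $\theta$ uniformly from $\{-\tau,\tau\}^d$, with $\tau=\frac18\min(1,\sqrt{\Lambda d/(\sigma^2n)})$. If two vertices differ only in coordinate $j$, the $\chi^2$ divergence between their output distributions is at most $8\tau^2\sum_av_{ja}^2/p_{ja}$. Its mean is at most $32\tau^2\sigma^2/(\Lambda d)$. By Pinsker's and Jensen's inequalities, the mean distance between the two laws of the sample is at most $1/2$. Every guess of $\theta_j$ is therefore wrong with probability at least $1/4$.

Guess the vertex whose joint law is nearest to $\hat P$. Each wrong coordinate adds at least $\tau/(3d)$ to the distance between that law and $P_\theta$, and this distance is at most $2\,\mathrm{TV}(\hat P,P_\theta)$. Thus $\mathsf E\,\mathrm{TV}(\hat P,P_\theta)\ge\tau/24$. ■

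## 6. An Algorithm That Needs No Noise Model

The estimator (2) needs a correct noise model and a possibly difficult maximization. Both can be avoided in the setting of Proposition 7 of Donmez et al., where two unlabeled populations share the same $p(x\mid y)$. We leave that conditional distribution completely unrestricted.

Let the two known marginals be $p_0$ and the perturbation $p$ in (10). Draw $n$ inputs $x_0^{(i)}$ from the first population and $n$ inputs $x^{(i)}$ from the second. Let $G=1-L$ take values in $[0,1]$, with at most $\Lambda$ nonzero entries in each column $G(\cdot,u)$. For the 0-1 loss, $\Lambda=1$. Define
$$\psi(u)=\sum_y\xi_yG(y,u),\qquad\tilde R(f)=1-\frac1{\sigma n}\sum_{i=1}^n\Big(Z\psi(f(x^{(i)}))-\psi(f(x_0^{(i)}))\Big).$$

**Proposition 14** *Let $\mathcal F$ be a finite class of predictors, fixed together with $p(x\mid y)$ before $\xi$ is drawn. Put $\kappa=\min(\Lambda,\sqrt{2\Lambda\log(2|\mathcal U|)})$ and $B=\sqrt{2\log(2|\mathcal F|)}$. With $R(f)$ denoting the risk under $p$,*
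$$\mathsf E\max_{f\in\mathcal F}|\tilde R(f)-R(f)|\le5\kappa B\Big(\|p_0\|_2+\frac1{\sigma\sqrt n}\Big).$$

**Proof** We repeatedly use the fact that the largest absolute value of $N$ centered sub-Gaussian variables with variance proxy $v$ has mean at most $\sqrt{2v\log(2N)}$. In particular, $\psi_S=\sum_{y\notin S}\xi_yG(y,\cdot)$ satisfies $\mathsf E\|\psi_S\|_\infty\le\kappa$ for every $S\subset\mathcal Y$.

Given $\xi$, each summand in $\tilde R$ is bounded by $\frac52\|\psi\|_\infty$ in absolute value. Sampling therefore contributes at most $5\kappa B/(2\sigma\sqrt n)$. If $K_f$ is the noise matrix of $f$, then
$$1-\mathsf E[\tilde R(f)\mid\xi]=\sum_{y',y}\xi_{y'}\xi_y\,p_0(y')\sum_uK_f(y',u)G(y,u).$$

For a uniformly random subset $S\subset\mathcal Y$, the terms with $y'\ne y$ sum to
$$4\,\mathsf E_S\sum_{y'\in S}\xi_{y'}p_0(y')(K_f\psi_S)(y').$$
Condition on $S$ and the signs outside it. The inner sum has variance proxy $\|p_0\|_2^2\|\psi_S\|_\infty^2$, so these terms contribute at most $4\kappa B\|p_0\|_2$.

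The terms with $y'=y$ sum to $\bar g_f=\sum_yp_0(y)g_f(y)$, where $g_f(y)=\sum_uK_f(y,u)G(y,u)$. Finally,
$$1-R(f)-\bar g_f=\frac\sigma Z\sum_y\xi_yp_0(y)(g_f(y)-\bar g_f),$$
which contributes at most $B\|p_0\|_2$. Adding the three contributions and using $\kappa\ge1$ proves the claim. ■

For the 0-1 loss and uniform $p_0$, the error is $O\big(\sqrt{\log(2|\mathcal F|)}\,(l^{-1/2}+\sigma^{-1}n^{-1/2})\big)$. Minimizing $\tilde R$ over $\mathcal F$ trains a classifier without labels, with expected excess risk at most twice the bound.

## 7. Discussion

For almost every known marginal, any $d$-parameter noise model determines the joint law of labels and predictions, up to an error controlled by the probability that a prediction carries less than about $\log d$ nats. To our knowledge, this is the first criterion for unsupervised risk estimation that applies to arbitrary parametric noise.

Most earlier guarantees rest on conditional independence between predictors or views (Dawid and Skene, 1979; Allman et al., 2009; Jaffe et al., 2015; Steinhardt and Liang, 2016). These methods do not need $p(y)$, but they need several such sources. Balasubramanian et al. (2011) use a known marginal together with approximate normality of a linear classifier's margin.

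The closest results concern unsupervised recognition and translation. Wang et al. (2023) give conditions for recovering a map from speech units to text. Yang et al. (2026) bound the error in the joint law for memoryless channels whose matrix of positional unigram probabilities has full column rank. They also show that neither condition can simply be dropped. Proposition 3 replaces both with a generic marginal and a count of parameters.

The principle that a complex, randomly perturbed language pins down a simple translator is due to Goldwasser et al. (2023). Their Theorem 3.4 treats finite families of deterministic one-to-one translators and languages that are uniform on a randomly thinned set. It requires only an approximate prior, and they sketch extensions to lossy translators and continuous parameters. Our results treat random errors of unknown size, recover the error distribution, and show that information governs the threshold.

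Several tools are borrowed. The dimension count in Lemma 7 is of the kind used by Sauer et al. (1991) and Sontag (2002). The basis in Lemma 8 is an Auerbach basis, or barycentric spanner (Awerbuch and Kleinberg, 2008). The distribution of $\iota$ is the information spectrum of Han and Verdú (1993), and programs like (3) arise in channel simulation (Cao et al., 2024). Model (10) is a form of smoothed analysis (Spielman and Teng, 2004), and Step 3 of Proposition 11 is a standard likelihood argument (Wong and Shen, 1995). Section 6 combines the trace estimator of Hutchinson (1989) with the usual decoupling argument.

The results have limits. They give nothing for a single binary label, whose mutual information with a prediction is at most one bit. They assume that $p$ is known exactly and that the model is fixed independently of it. We make no claim that (2) can be maximized efficiently. Finally, the threshold is sharp over all models, and particular models may be identifiable below it.
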